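\documentclass[a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{col}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{method}{Method}[section]
\newtheorem{exam}{Example}[section]
\newtheorem{rem}{Remark}[section]
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}

\title{The optimal number of sweeps in modulus-based matrix splitting
iteration methods for symmetric linear complementarity problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $m$-sweep modulus-based method computes each iterate from the previous $m$
by one triangular solve. We determine how large $m$ should be when the system
matrix is symmetric positive definite and the parameters are chosen from a
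convex set $K$ containing the numerical range of its triangular part. The
optimal worst-case convergence factor is given by a disc inscribed in $K$. An
explicit method with at most four sweeps attains it globally, and three sweeps
do not always suffice. If the optimal method needs $\cN$ iterations per digit,
then one, two and three sweeps need $O(\cN^2)$, $O(\cN^{4/3})$ and $O(\cN)$
iterations. These exponents are sharp.
\end{abstract}

\section{Introduction}

Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear
complementarity problem LCP$(q,A)$ asks for $z\in\mathbb R^n$ such that
\[
z\ge0,\qquad r:=Az+q\ge0,\qquad z^Tr=0 .
\]
Symmetric positive definite instances come from obstacle problems, contact
problems and nonnegative quadratic programming \cite{CPS}.

The modulus-based matrix splitting methods of Bai \cite{Bai} write $z=|x|+x$
and iterate on $x$. Zheng and Yin \cite{ZY} added a second splitting. Wu and Li
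\cite{WL} introduced two-sweep methods, which use two previous iterates, and
variants followed in \cite{PWL,BH}. Li, Wang and Liu \cite{LWL} combined these
devices in the relaxation accelerated two-sweep (RATMMS) method. They proved
convergence for $H_+$-matrices and left the optimal parameters open. For
related methods, Park \cite{Park} recently characterized the one-step
contraction factor of successive subspace correction, and Sengar, Kumar and
Deepmala \cite{SKD} proved linear convergence of safeguarded extrapolations of
projected SOR. The proximal methods of Upadhyaya et al.\ \cite{UTDT} have the
factor $1-\operatorname{cond}(A)^{-1/2}$, which is optimal for general smooth
strongly convex composite problems.

The step from one sweep to two raises a question that does not seem to have
been asked: \emph{why stop at two?} For symmetric linear systems accessed only
through products with $A$, two previous iterates already give the optimal
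factor on a spectral interval \cite{GV,Sar}. Multistep acceleration of a fixed
linear iteration is treated in \cite{NV}, and of SOR in \cite{HS}. Eiermann
\cite{Eie} related the performance of SOR to numerical ranges. These results do
not cover the methods of \cite{LWL}, which are nonlinear and weight the two
triangular parts of $A$ independently.

In this paper we answer the question for symmetric positive definite matrices.
Scale $A$ to unit diagonal and write $A=T+T^T$ with $T$ lower triangular. Let
the parameters be scalars chosen from a convex set $K$ that contains the
numerical range of $T$. Let $\rho_*$ be the largest ratio of radius to centre
among discs in $K$ with real centre. We prove the following.
\begin{enumerate}
\item The optimal worst-case factor is $\gamma_*=\rho_*/(1+\sqrt{1-\rho_*^2})$,
and four sweeps attain it. Longer memory, nonstationary parameters and backward
substitutions cannot improve it (Theorems \ref{upper} and \ref{lower}).
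\item The least number of sweeps that attains $\gamma_*$ is determined by the
points where the disc touches $\partial K$ (Theorem \ref{count}). Each of the
values $1,2,3,4$ occurs.
\item Three sweeps lose at most a factor two in $1-\gamma_*$. Two sweeps can
raise the number of iterations to the power $4/3$, and this is the worst that
can happen (Theorems \ref{few} and \ref{sharp}).
\end{enumerate}
In particular, no choice of scalar parameters makes the AOR-type method of
\cite{LWL} optimal in general, even up to a constant.

Section 2 contains notation and lemmas, and Section 3 defines the methods. The
theorems are proved in Section 4. Examples are worked out in Section 5, and
Section 6 concludes.

\section{Preliminaries}

Throughout, $A=D-L-U$ is symmetric positive definite, with diagonal part $D$
and strictly triangular parts $-L$ and $-U$. The solution $z^*$ is unique
\cite{CPS}, and $r^*=Az^*+q$. Positive diagonal scaling preserves
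complementarity, so we assume $D=I$ and put $T=\frac12I-L$. We write
$\|\cdot\|$ for the Euclidean norm, $\|v\|_G^2=v^*Gv$ for Hermitian positive
semidefinite $G$, and $W(T)=\{v^*Tv:v\in\mathbb C^n,\ \|v\|=1\}$.

A subset of $\mathbb C$ is \emph{symmetric} if it is invariant under
conjugation. From now on, $K$ is a compact convex symmetric subset of the open
right half-plane with $\frac12$ in its interior. Its points are written
$b=\xi+i\eta$. Let $\cA(K)$ be the class of matrices $A$ as above, of any
order, with $W(T)\subset K$. On this class $\|T\|$ and $\|A^{-1}\|$ are
bounded. For any $A\ne I$ one may take $K=W(T)$, because some $2\times2$
principal submatrix of $T$ has a disc of positive radius about $\frac12$ as its
numerical range.

An \emph{inscribed disc} is a closed disc in $K$ with real centre $c$ and
radius $R>0$. It is \emph{widest} if $R/c$ has its maximal value $\rho_*$. Its
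\emph{contact points} are the unimodular $w$ with $c-Rw\in\partial K$. Put
\[
\Gamma(\rho)=\frac{\rho}{1+\sqrt{1-\rho^2}},\qquad \gamma_*=\Gamma(\rho_*).
\]
The function $\Gamma$ is increasing and convex on $[0,1]$, and
$\gamma=\Gamma(\rho)$ satisfies $\rho=2\gamma/(1+\gamma^2)$.

An \emph{$m$-frame of level $\rho\in(0,1)$} consists of $m$ unimodular numbers
$w_j$, weights $\nu_j>0$ and real numbers $h_j$, invariant as a whole under
conjugation, such that
\begin{equation}\label{frame}
\sum_j\nu_j=1,\qquad \sum_j\nu_jw_j=\rho,\qquad \sum_j\nu_jh_j=0,\qquad
\re(\bar w_jb)\ge h_j\quad(b\in K).
\end{equation}

\begin{lemma}\label{geom}
If $R/c$ lies in the convex hull of a finite symmetric set of contact points of
an inscribed disc, then the disc is widest, and some of these points form a
frame of level $\rho_*$ with $h_j=c(\re w_j-\rho_*)$. Every widest disc has
such a set with at most two distinct real parts, hence with at most four
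points.
\end{lemma}

\begin{proof}
A disc lies in $K$ if and only if
\begin{equation}\label{supp}
c\re w-R\ge\min_{b\in K}\re(\bar wb)\qquad(|w|=1),
\end{equation}
and equality holds exactly at the contact points. Choose symmetric convex
weights with $\sum\nu_jw_j=R/c$, discard those that vanish, and put
$h_j=c\re w_j-R$. This is a frame of level $R/c$. Any other inscribed disc
satisfies $c'\re w_j-R'\ge h_j$, and averaging gives $R'/c'\le R/c$.

Now take a widest disc, and suppose that $\re w-\rho_*$ has one strict sign on
its compact set of contact points. Replacing $(c,R)$ by $(c+t,R+t\rho_*)$, with
$t$ small and of that sign, makes \eqref{supp} strict for all $w$. The radius
can then be increased, a contradiction. So there are contact points with real
parts $t_1\le\rho_*\le t_2$, and we take them and their conjugates.
\end{proof}

\begin{lemma}\label{toep}
Let $\Delta\subset\mathbb C$ be bounded, open, convex and symmetric. Let
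$d\in\Delta\cap\mathbb R$ and $b\in\Delta$. There are real lower triangular
matrices $S_n$ with diagonal $dI$, and unit vectors $v_n$ that are real if $b$
is real, such that
\[
\|S_nv_n-bv_n\|\to0,\qquad \|S_n^Tv_n-\bar bv_n\|\to0 ,
\]
and $W(X\otimes S_n)\subset\operatorname{conv}(\Delta\cdot W(X))$ for every
square matrix $X$. In particular, $W(S_n)\subset\Delta$.
\end{lemma}

\begin{proof}
The conformal map $f$ of the unit disc onto $\Delta$ with $f(0)=d$ and
$f'(0)>0$ has real coefficients. Write $b=f(tw)$ with $0\le t<1$ and $|w|=1$,
taking $w=\pm1$ if $b$ is real. Let $f(t\zeta)=\sum_{j\ge0}\varphi_j\zeta^j$,
$S_n=(\varphi_{j-l})_{j,l=1}^n$ and $v_n=n^{-1/2}(w^{-j})_{j=1}^n$. The
$\varphi_j$ decay geometrically, so both residuals are $O(n^{-1/2})$. Identify
a unit vector $y$ with a vector polynomial $\hat y$ of degree less than $n$.
Then $y^*(X\otimes S_n)y$ is the mean of
$f(t\zeta)\hat y(\zeta)^*X\hat y(\zeta)$ over $|\zeta|=1$, and
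$\|\hat y\|^2$ has mean one.
\end{proof}

\begin{lemma}\label{quad}
Let $f(s)=f_0+f_1s+f_2s^2$ have no zero in $\re s>0$, and let $\delta>0$. Then
\[
|f_j|\le2|f(\delta)|\delta^{-j},\qquad
(\im\bar f_0f_2)^2\le|f_0||f_1|^2|f_2| .
\]
If $f$ is real and $f(\delta)>0$, then all $f_j\ge0$.
\end{lemma}

\begin{proof}
Write $f=f(\delta)\prod_l(s+s_l)/(\delta+s_l)$ with $\re s_l\ge0$. This gives
the last assertion. It also gives the first, since
$|\delta+s_l|\ge\max(\delta,|s_l|)$. The second is trivial if $f_2=0$, and
otherwise follows from
\[
\re(s_1+s_2)\,\re\big((s_1+s_2)\bar s_1\bar s_2\big)-(\im s_1s_2)^2
=\re s_1\,\re s_2\,|s_1+\bar s_2|^2\ge0. \qedhere
\]
\end{proof}

\section{Multi-sweep modulus-based matrix splitting iteration methods}

For two splittings $A\Omega_1=M_1-N_1=M_2-N_2$, the RATMMS iteration of
\cite{LWL} is
\begin{equation}\label{ratmms}
\begin{split}
(\Omega_3+\Omega_2+M_1)x^{(k)}={}&(\Omega_3+N_1)[\theta x^{(k-1)}+(1-\theta)x^{(k-2)}]\\
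&+(\Omega_2-M_2)|x^{(k-1)}|+N_2|x^{(k-2)}|-q .
\end{split}
\end{equation}
In its AOR, SOR, Gauss--Seidel and Jacobi forms, with the $\Omega_i$ multiples
of $D$, every coefficient is a linear combination of $I$, $T$ and $T^T$. We
allow all such combinations and any number of sweeps.

Let $P_j,Q_j$ $(0\le j\le m)$ be linear combinations of $I,T,T^T$ with fixed
real coefficients. We require that $\sum P_j=T+T^T$ and $\sum Q_j=\omega I$
identically, with $\omega>0$. We also require that $P_0$ and $Q_0$ do not
involve $T^T$, and that their diagonals are nonzero and of the same sign.

\begin{method}[The $m$-sweep method]\label{gen}\leavevmode
\begin{description}
\item[Step 1.] Choose $x^{(1-m)},\dots,x^{(0)}\in\mathbb R^n$.
\item[Step 2.] For $k=1,2,\dots$, compute $x^{(k)}$ by forward substitution from
\[
\sum_{j=0}^mP_j\big(|x^{(k-j)}|+x^{(k-j)}\big)+q
=\sum_{j=0}^mQ_j\big(|x^{(k-j)}|-x^{(k-j)}\big).
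\]
\item[Step 3.] Put $z^{(k)}=|x^{(k)}|+x^{(k)}$ and
$r^{(k)}=\omega(|x^{(k)}|-x^{(k)})$.
\end{description}
\end{method}

Each scalar equation in Step 2 is piecewise linear and strictly monotone, so it
has a unique solution. The fixed point is $x^*=(z^*-r^*/\omega)/2$. Up to a
rescaling of $x$, the above forms of \eqref{ratmms} are cases with $m=2$ and
$P_0=Q_0$. Taking $P_0\ne Q_0$ uses the new components of $|x^{(k)}|$, as in
\cite{ZY}.

The \emph{convergence factor} of a method on $\cA(K)$ is the infimum of the
$\gamma>0$ for which
\begin{equation}\label{rate}
\|x^{(k)}-x^*\|\le C\gamma^k\max_{j\le0}\|x^{(j)}-x^*\|\qquad(k\ge1)
\end{equation}
holds with one constant $C$ for all $A\in\cA(K)$, all $q$ and all initial
vectors. Let $\gamma_m=\gamma_m(K)$ be the infimum of this factor over all
$m$-sweep methods.

Replacing $I,T,T^T$ by $1,b,\bar b$ in $P(\zeta)=\sum P_j\zeta^j$ gives
\[
p(\zeta;b)=p_0(\zeta)+p_1(\zeta)b+p_2(\zeta)\bar b,\qquad
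p(1;b)=b+\bar b,\qquad p_2(0)=0,
\]
with real polynomials $p_i$ of degree at most $m$. We call any such expression
an \emph{$m$-symbol}. It is \emph{$\gamma$-stable} if it has no zero with
$|\zeta|<1/\gamma$ and $b\in K$. For unit vectors $v$ we have
$v^*P(\zeta)v=p(\zeta;v^*Tv)$.

We now construct the optimal method. Given an $m$-frame of level $\rho$, put
$\gamma=\Gamma(\rho)$ and
\[
G_j=\frac{\nu_j}{\rho}\big(\bar w_jT+w_jT^T-2h_jI\big),\quad
\lambda_j=\gamma\bar w_j,\quad
\tau_j=\frac{2(\lambda_j-\gamma^2)}{1-\gamma^2},\quad
M=\sum_j(1-\tau_j)G_j .
\]
By \eqref{frame}, the $G_j$ are Hermitian positive semidefinite and
$\sum G_j=A$. Since
\begin{equation}\label{onetau}
1-\tau_j=\frac{1+\gamma^2}{1-\gamma^2}\,(1-\rho\bar w_j),
\end{equation}
the coefficient of $T^T$ in $M$ is a multiple of $\sum\nu_j(w_j-\rho)=0$. Thus
$M$ is real and lower triangular. Its symmetric part is positive definite by
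\eqref{onetau}, so its diagonal is positive.

\begin{method}[The frame method]\label{opt}\leavevmode
\begin{description}
\item[Step 1.] Choose $z^{(0)}\in\mathbb R^n$, and put $y_j^{(0)}=z^{(0)}$ for
$j=1,\dots,m$.
\item[Step 2.] For $k=1,2,\dots$, compute $x^{(k)}$ by forward substitution from
\[
|x^{(k)}|-x^{(k)}=M\big(|x^{(k)}|+x^{(k)}\big)+\sum_j\tau_jG_jy_j^{(k-1)}+q .
\]
\item[Step 3.] Put $z^{(k)}=|x^{(k)}|+x^{(k)}$, $r^{(k)}=|x^{(k)}|-x^{(k)}$ and
$y_j^{(k)}=\lambda_jy_j^{(k-1)}+(1-\lambda_j)z^{(k)}$.
\end{description}
\end{method}

\begin{rem}
Conjugate points $w_j$ carry conjugate vectors $y_j$. Hence Step 2 is real, and
the $y_j$ occupy $m$ real vectors. After the multiples of $I$, $T$ and $T^T$
are collected, an iteration uses each entry of $A$ once. It costs one
Gauss--Seidel step and $O(mn)$ further operations.
\end{rem}

\section{Convergence analysis}

For both methods, complementarity gives
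\begin{equation}\label{mono}
(z^{(k)}-z^*)^T(r^{(k)}-r^*)\le0 .
\end{equation}
We first relate convergence factors to symbols. Lemma \ref{suff} is an instance
of the passivity argument of control theory \cite{Zames}; see \cite{LRP} for
the use of such arguments in optimization.

\begin{lemma}\label{nec}
If $0<\gamma<1$ and $\gamma_m\le\gamma$, then a $\gamma$-stable $m$-symbol
exists.
\end{lemma}

\begin{proof}
Let $\gamma<\gamma'<1$, and take a method that satisfies \eqref{rate} with
$\gamma'$. Given $v\in\mathbb R^n$, choose $z^*$ with large positive entries,
put $q=-Az^*$, and let all initial vectors be $(z^*+v)/2$. By \eqref{rate},
every $x^{(k)}$ is positive, so the iteration is linear. Subtracting
consecutive equations gives
\[
P(\zeta)\sum_{k\ge0}(z^{(k)}-z^{(k+1)})\zeta^k=Av\qquad(|\zeta|<1/\gamma').
\]
For each such $\zeta$, it follows that $P(\zeta)^{-1}$ exists and is bounded
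uniformly on $\cA(K)$. Take $T=S_n$ from Lemma \ref{toep}, with
$\Delta=\operatorname{int}K$ and $d=\frac12$. Then
$\|P(\zeta)v_n-p(\zeta;b)v_n\|\to0$. So $|p(\zeta;\cdot)|$ is bounded away from
zero on $\operatorname{int}K$, and $p$ is $\gamma'$-stable.

Let $\gamma'\downarrow\gamma$. For each $b\in K$, the resulting polynomials
equal $2\re b$ at $\zeta=1$, and their zeros stay away from $1$. Their
coefficients are therefore bounded. Using three non-collinear points $b$, we
obtain a convergent subsequence of symbols. Its limit is $\gamma$-stable by
Hurwitz's theorem.
\end{proof}

\begin{lemma}\label{suff}
Let $0<\gamma<1$ and let $p$ be an $m$-symbol. Let $\pi$ be a real polynomial
of degree at most $m$, with $\pi(1)=1$ and no zero in $|\zeta|<1/\gamma$. If
$\re(p/\pi)\ge0$ for $|\zeta|<1/\gamma$ and $b\in K$, then $\gamma_m\le\gamma$.
\end{lemma}

\begin{proof}
Since $p(1;b)>0$, the minimum principle gives $\re(p/\pi)>0$. Also $\pi(0)>0$,
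so $p(0;\frac12)>0$. Hence $p$ and $\sum Q_j\zeta^j=\pi(\zeta)I$ define an
$m$-sweep method.

Let $e_k=z^{(k)}-z^*$ and $f_k=r^{(k)}-r^*$, with formal generating series $e$
and $f$ over $k\ge1$. Then $f=(P/\pi)e+g$, where $\pi g$ is a polynomial whose
coefficients are bounded by a constant times the initial error. Fix
$1<t<1/\gamma$, and let $c_t>0$ be the minimum of $\re(p/\pi)$ for $|\zeta|=t$
and $b\in K$. Apply Parseval's identity to $e$ truncated at degree $l$.
Together with \eqref{mono}, it gives
\[
0\ge\sum_{k\le l}t^{2k}e_k^Tf_k
\ge c_t\sum_{k\le l}t^{2k}\|e_k\|^2+\sum_{k\le l}t^{2k}e_k^Tg_k .
\]
Thus $\sum t^{2k}\|e_k\|^2\le c_t^{-2}\sum t^{2k}\|g_k\|^2$. Since $P/\pi$ is
uniformly bounded on $|\zeta|=t$, a similar bound holds for $f$. Finally
$x^{(k)}-x^*=(e_k-f_k)/2$, so \eqref{rate} holds with $1/t$.
\end{proof}

\begin{theorem}\label{upper}
Let $K$ have an $m$-frame of level $\rho$, and let $\gamma=\Gamma(\rho)$. For
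all $A\in\cA(K)$, $q$ and $z^{(0)}$, Method \ref{opt} satisfies
\[
\|z^{(k)}-z^*\|_A\le\frac{2\gamma^k}{1-\gamma}\,\|z^{(0)}-z^*\|_A .
\]
Moreover, $\gamma_m\le\gamma$.
\end{theorem}

\begin{proof}
Put $V_k=\sum_j\|y_j^{(k)}-z^*\|_{G_j}^2$, so that $V_0=\|z^{(0)}-z^*\|_A^2$.
With $e=z^{(k)}-z^*$ and $d_j=y_j^{(k-1)}-z^*$, Step 2 reads
\[
r^{(k)}-r^*=\sum_jG_j\big((1-\tau_j)e+\tau_jd_j\big).
\]
We have $|1-\lambda_j|^2=(1-\gamma^2)\re(1-\tau_j)$ and
$2\lambda_j(1-\bar\lambda_j)=(1-\gamma^2)\tau_j$. Therefore
\[
\|\lambda_jd_j+(1-\lambda_j)e\|_{G_j}^2-\gamma^2\|d_j\|_{G_j}^2
=(1-\gamma^2)\re\, e^TG_j\big((1-\tau_j)e+\tau_jd_j\big).
\]
Summing over $j$ and using \eqref{mono} gives $V_k\le\gamma^2V_{k-1}$. Since
$(1-\lambda_j)e=(y_j^{(k)}-z^*)-\lambda_jd_j$, we obtain
\[
(1-\gamma)\|e\|_A\le\sqrt{V_k}+\gamma\sqrt{V_{k-1}}\le2\gamma^k\sqrt{V_0}.
\]

For the last assertion, put
\[
\phi_j(\zeta)=1-\tau_j+\frac{\tau_j(1-\lambda_j)\zeta}{1-\lambda_j\zeta}
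=\frac{|1-\lambda_j|^2}{1-\gamma^2}\,\frac{1+\lambda_j\zeta}{1-\lambda_j\zeta}-i\im\tau_j,
\qquad \pi(\zeta)=\prod_j\frac{1-\lambda_j\zeta}{1-\lambda_j}.
\]
The polynomial $P=\pi\sum\phi_jG_j$ has real coefficients, $P(1)=A$ and
$P(0)=\pi(0)M$. It thus defines an $m$-symbol. As $\re\phi_j>0$ for
$|\zeta|<1/\gamma$, Lemma \ref{suff} applies.
\end{proof}

The lower bound holds for a much larger class of algorithms. Prescribe a
sequence of \emph{passes}, each of which visits the indices in increasing or in
decreasing order. Let $z^{(0)}>0$, and start with no index marked. When $i$ is
visited, mark it if $(Az^{(0)}+q)_i\ne0$ or if $a_{ij}\ne0$ for some marked
$j$. An algorithm is of \emph{relaxation type} if $z_i^{(k)}=z_i^{(0)}$
whenever $i$ is unmarked after $k$ passes.

Induction along the substitution shows that Method \ref{opt} is of this type,
and so is Method \ref{gen} with all initial vectors equal to $z^{(0)}/2$. The
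class also contains projected SOR and SSOR with arbitrary extrapolation and with
varying scalar or diagonal parameters. An SSOR step counts as two passes. The
next proof adapts the tridiagonal example for gradient methods
\cite[Section 2.1]{Nes}.

\begin{theorem}\label{lower}
For every algorithm of relaxation type and every $k\ge1$,
\[
\sup\frac{\|z^{(k)}-z^*\|_A}{\|z^{(0)}-z^*\|_A}\ge\sqrt{1-\gamma_*^2}\;\gamma_*^k,
\]
where the supremum is over the problems with $A\in\cA(K)$, $z^*>0$ and
$0<z^{(0)}\ne z^*$.
\end{theorem}

\begin{proof}
Take an inscribed disc lying in $\operatorname{int}K$, and put
$\gamma=\Gamma(R/c)$. Let $J_l=\operatorname{tridiag}(-R,2c,-R)$ have order
$l$. The recurrence for its determinant gives
\[
(J_l^{-1})_{11}=\frac\gamma R\,\frac{1-\gamma^{2l}}{1-\gamma^{2l+2}} .
\]
Fix $N>k$. Order the labels $1,\dots,N$ so that, for each $l\le k$, the $l$th
pass visits $l+1$ before $l$. This is possible because every orientation of a
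path is acyclic. Write $J_N=X+X^T$ with $X$ lower triangular in this order. For
unit $v$ we have $|v^*Xv-c|\le R\sum|v_lv_{l+1}|\le R$, so $W(X)$ lies in the
disc.

Apply Lemma \ref{toep} with $d=0$, $b=1$ and $\Delta$ a small neighbourhood of
$[0,1]$. Put
\[
T=\tfrac12I+(X-\tfrac12I)\otimes S_n,\qquad A=T+T^T .
\]
The convex hull of the disc and $\frac12$ is a compact subset of
$\operatorname{int}K$. Hence $A\in\cA(K)$ if $\Delta$ is small enough. Let $f$
equal $v_n$ in the block labelled $1$ and vanish elsewhere. Choose $z^*>0$ such
that $z^{(0)}=z^*+A^{-1}f>0$, and put $q=-Az^*$. Then $Az^{(0)}+q=f$.

After $l\le k$ passes, only the blocks $1,\dots,l$ contain marks. Indeed, the
first mark beyond them would lie in block $l+1$ and would need an earlier mark
in block $l$. By induction, block $l$ is unmarked when pass $l$ begins, and it
is visited after block $l+1$.

Let $A'$ and $f'$ be the restrictions to the blocks $1,\dots,k$. Minimizing
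over corrections supported there gives
\[
\frac{\|z^{(k)}-z^*\|_A^2}{\|z^{(0)}-z^*\|_A^2}
\ge1-\frac{f'^TA'^{-1}f'}{f^TA^{-1}f}.
\]
For fixed $y$ we have $\|A(y\otimes v_n)-(J_Ny)\otimes v_n\|\to0$, and likewise
for $A'$ and $J_k$. The inverses are uniformly bounded, so the right-hand side
tends to $1-(J_k^{-1})_{11}/(J_N^{-1})_{11}$ as $n\to\infty$. As $N\to\infty$,
this tends to $\gamma^{2k}(1-\gamma^2)/(1-\gamma^{2k+2})$. Finally let
$R/c\to\rho_*$.
\end{proof}

Lemma \ref{geom} and the two theorems give the optimal factor.

\begin{col}\label{four}
For every $K$ we have $\gamma_m\ge\gamma_*$ for all $m$, with equality for
$m\ge4$.
\end{col}

\begin{rem}
A disc in $W(T)$ satisfies $2(c-R)\ge\lambda_{\min}(A)$,
$2(c+R)\le\lambda_{\max}(A)$ and $2R\le\|L-U\|$. Thus, for $K=W(T)$,
\[
\gamma_*\le\min\left\{
\frac{\sqrt{\operatorname{cond}(A)}-1}{\sqrt{\operatorname{cond}(A)}+1},\
\Gamma\Big(\frac{\|L-U\|}{\|L-U\|+\lambda_{\min}(A)}\Big)\right\}.
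\]
For every $A\ne I$ this is below the factor $1-\operatorname{cond}(A)^{-1/2}$
guaranteed by \cite{UTDT}.
\end{rem}

We next determine exactly when fewer than four sweeps are enough.

\begin{theorem}\label{count}
Fix a widest disc. If $K$ equals this disc, then $\gamma_1=\gamma_*$.
Otherwise, $\gamma_m=\gamma_*$ if and only if $\rho_*$ lies in the convex hull
of a symmetric set of at most $m$ contact points.
\end{theorem}

\begin{proof}
Write $\gamma=\gamma_*$, $w=\gamma\zeta$ and $b=c-R\alpha$. Note that
$R(\gamma+1/\gamma)=2c$.

If $K$ is the disc, take the $1$-symbol
$p=(R/\gamma)[\gamma(w-\alpha)+1-\bar\alpha w]$ and
$\pi=(1-\gamma w)/(1-\gamma^2)$. For $|w|=1$ and $|\alpha|\le1$,
\[
\re(p\bar\pi)=(R/\gamma)\re(1-\bar\alpha w)\ge0 .
\]
The minimum principle and Lemma \ref{suff} give $\gamma_1\le\gamma$.

Now let $K$ be larger than the disc. Sufficiency follows from Lemma \ref{geom}
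and Theorem \ref{upper}. For necessity, Lemma \ref{nec} gives a symbol
\[
p=a(w)+\beta(w)b+w\chi(w)\bar b
\]
with no zero for $|w|<1$ and $b\in K$. Here $\deg a,\deg\beta\le m$,
$\deg\chi\le m-1$, $a(\gamma)=0$, $\beta(\gamma)=1$ and
$\chi(\gamma)=1/\gamma$.

(i) \emph{The form of $p$.} For $0<t\le1$ and $0\le R'\le R$, let
\[
\Phi_{t,R'}(w)=a(tw)+\beta(tw)(c-R'w)+t\chi(tw)(cw-R').
\]
For $|w|=1$ this is the value of $p$ at $(tw,\,c-R'w)$, which is nonzero if
$t<1$. Also $\Phi_{t,0}$ has no zero in the unit disc. By the argument
principle, neither has $\Phi_{t,R}$ for $t<1$. But $\Phi_{1,R}(\gamma)=0$, so
Hurwitz's theorem gives $\Phi_{1,R}\equiv0$. It follows that $\deg\beta\le m-1$
and
\[
p=R\big[\beta(w)(w-\alpha)+\chi(w)(1-\bar\alpha w)\big].
\]
Taking $\alpha=w$ shows that $\chi$ has no zero in $|w|<1$. The real rational
function $\psi=\beta/\chi$ has degree at most $m-1$, satisfies
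$\psi(\gamma)=\gamma$, and
\begin{equation}\label{H}
H_\alpha(w):=\psi(w)(w-\alpha)+1-\bar\alpha w\ne0
\qquad(|w|<1,\ c-R\alpha\in K).
\end{equation}
For fixed $|w|<1$, the map $\alpha\mapsto(\alpha-w)/(1-\bar\alpha w)$ is
continuous on the closed unit disc and is the identity on its boundary. Its
image therefore covers the closed disc, and \eqref{H} forces $|\psi(w)|<1$.

(ii) \emph{$\psi$ is a nonconstant Blaschke product.} There is a nonempty open
set of $\alpha$ with $|\alpha|>1$ and $c-R\alpha\in K$. For such $\alpha$ and
$0<t<1$, Rouch\'e's theorem shows that $t\psi(w)(w-\alpha)+1-\bar\alpha w$ has
a zero in the unit disc. Letting $t\to1$ and using \eqref{H}, we find a zero
$w$ of $H_\alpha$ on the unit circle. At this zero $|\psi(w)|=1$. For fixed
$w$, the equation $H_\alpha(w)=0$ confines $\alpha$ to a line. Hence $|\psi|=1$
at infinitely many points of the circle, and so on the whole circle.

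(iii) \emph{The points.} The Blaschke product $w\psi(w)$ has degree at most
$m$. So $w\psi(w)=1$ has a symmetric set of at most $m$ roots $w_j$, all
unimodular, and the Herglotz representation is
\[
\frac{1+w\psi(w)}{1-w\psi(w)}=\sum_j\sigma_j\frac{w_j+w}{w_j-w},
\qquad\sigma_j>0,\quad\sum_j\sigma_j=1 .
\]
Real parts at $w=\gamma$ give
$\sum_j\sigma_j/(1-\rho_*\re w_j)=1/(1-\rho_*^2)$. Thus $\rho_*$ lies between
the least and the greatest $\re w_j$, hence in the convex hull of the $w_j$.

Suppose that some $w_j$ is not a contact point. Then $\alpha=(1+\eps^2)w_j$ is
allowed in \eqref{H} for small $\eps>0$. By (ii),
$\ell=w_j\psi'(w_j)/\psi(w_j)$ is positive. Locally uniformly in
$s\in\mathbb C$,
\[
H_\alpha\big(w_j(1+\eps s)\big)=\eps^2(\ell s^2-2)+O(\eps^3).
\]
So $H_\alpha$ has a zero with $s$ close to $-\sqrt{2/\ell}$. This zero lies in
the open unit disc, contrary to \eqref{H}.
\end{proof}

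To measure the cost of using too few sweeps, put $\cN_m=1/(1-\gamma_m)$ and
$\cN=1/(1-\gamma_*)$. When these numbers are large, they are asymptotically
proportional to the number of iterations per digit of accuracy.

\begin{theorem}\label{few}
There is an absolute constant $C$ such that, for every $K$, we have
$\gamma_1<1$ and
\[
\cN_1\le C\cN^2,\qquad \cN_2\le C\cN^{4/3},\qquad \cN_3\le2\cN .
\]
\end{theorem}

\begin{proof}
Write $\rho=\rho_*$ and $\eps=1-\rho$, so that $\eps\ge1/(2\cN^2)$. Take the
frame of Lemma \ref{geom}. Its points have real parts $t_1\le\rho\le t_2$, with
total weights $\nu$ and $1-\nu$. On $K$,
\begin{equation}\label{kite}
t_l\xi-\sqrt{1-t_l^2}\,|\eta|\ge c(t_l-\rho)\qquad(l=1,2).
\end{equation}

(i) \emph{Three sweeps.} If $t_2\le(1+\rho)/2$, the pair with real part $t_2$
and $h_j=0$ is a $2$-frame of level $t_2$. Otherwise, \eqref{kite} gives
$\xi\ge c(t_2-\rho)$. We may then replace the points with real part $t_2$ by
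the single point $w=1$, keeping $h_j$ and the total weight. The new frame has
at most three points, and its level $\rho'$ satisfies
\[
1-\rho'=\nu(1-t_1)\ge\nu(t_2-t_1)=t_2-\rho>\eps/2 .
\]
In both cases, Theorem \ref{upper} and the convexity of $\Gamma$ give
$\gamma_3\le(1+\gamma_*)/2$.

(ii) \emph{Two sweeps.} We show that $\cN_2=O(\eps^{-2/3})$. By (i) we may
assume $t_2>(1+\rho)/2$, so that $\xi\ge\mu:=c\eps/2$ on $K$. If
$t_1\le-\frac12$, then also $\xi\le3c$. The points $\pm1$ then form a frame of
level $(6-\eps)/(6+\eps)$, and $\cN_2=O(\eps^{-1/2})$.

Let $t_1>-\frac12$, and put $\tau=\sqrt{2/(1-t_1)}$ and $\kappa=4/(\eps\tau)$.
Then $1<\tau\le\kappa$ and $\sqrt{1-t_1^2}\ge1/\tau$. Hence \eqref{kite} gives
\begin{equation}\label{wedge}
|\eta|\le\tau\big(\xi-\mu+c(1-t_1)\big)=\tau(\xi-\mu)+\kappa\mu .
\end{equation}
In particular $|\eta|\le\kappa\xi$. So the points
$(\kappa\pm i)/\sqrt{1+\kappa^2}$ with $h_j=0$ form a frame, and
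$\cN_2\le1+\kappa$. This suffices if $\tau>\eps^{-1/3}$.

If $\tau\le\eps^{-1/3}$, put
\[
\delta=\frac{\eps^{2/3}}{64},\quad g=64\tau^2,\quad
\beta=\frac{1-\delta}{3+1/g},\quad u(s)=\beta\Big(\frac1g+2s+s^2\Big),\quad
\alpha=\frac{\mu u(\delta)}{2\delta^2}.
\]
Then $\beta\ge\frac18$ and $\alpha\ge\mu/(16g\delta^2)$. Consequently
\begin{equation}\label{par}
g\delta\le1,\qquad \beta\sqrt g\ge\tau,\qquad \alpha\sqrt{g\delta}\ge\kappa\mu .
\end{equation}
Consider
\begin{align*}
F(s;b)&=\frac{\alpha s(s+\delta)+(\xi-\mu)u(s)+i\eta s(s-\delta)}{s(1+gs)}\\
&=\frac{\beta(\xi-\mu)}{gs}
+\frac{\alpha(s+\delta)+\beta(\xi-\mu)(s+1)+i\eta(s-\delta)}{1+gs}.
\end{align*}
The first term has nonnegative real part for $\re s>0$. The second is bounded
and analytic there. At $s=it$, its real part multiplied by $1+g^2t^2$ equals
\[
\alpha(\delta+gt^2)+\beta(\xi-\mu)(1+gt^2)-\eta t(1+g\delta)
\ge2|t|\big(\kappa\mu+\tau(\xi-\mu)-|\eta|\big)\ge0,
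\]
by \eqref{par} and \eqref{wedge}. Thus $\re F\ge0$ for $\re s>0$. Now
substitute
\begin{equation}\label{cayley}
s=\frac{1-\gamma\zeta}{1+\gamma\zeta},\qquad \gamma=\frac{1-\delta}{1+\delta}.
\end{equation}
This maps $|\zeta|<1/\gamma$ onto $\re s>0$, with $1\mapsto\delta$ and
$0\mapsto1$. At $s=\delta$, $F$ is a positive multiple of $\xi$. At $s=1$ it
does not involve $\bar b$, because $u(1)=1-\delta$. So a positive multiple of
$F$ has the form $p/\pi$ of Lemma \ref{suff} with $m=2$. Hence
$\cN_2\le1/\delta$.

(iii) \emph{One sweep.} We use the usual descent argument for splitting methods
\cite{LT}. Put $B=\eps^{-1}\sum(1-\rho\bar w_j)G_j$, which is a positive
multiple of $M$. Consider the one-sweep method
\[
r^{(k)}=Bd+Az^{(k-1)}+q,\qquad d=z^{(k)}-z^{(k-1)} .
\]
Let $E_k$ be the value of $\frac12z^TAz+q^Tz$ at $z^{(k)}$ minus its value at
$z^*$, and let $e_k=z^{(k)}-z^*$. From $d^Tr^{(k)}\le0$ and
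$d^TBd\ge\|d\|_A^2$ we get $E_{k-1}-E_k\ge\frac12d^TBd$. From
$e_k^Tr^{(k)}\le0$ and $B-A=(\rho/\eps)\sum(1-\bar w_j)G_j$ we get
\[
E_k\le-e_k^T(B-A)d-\tfrac12\|e_k\|_A^2
\le\sum_j\frac{\rho^2|1-w_j|^2}{2\eps^2}\|d\|_{G_j}^2\le\frac{d^TBd}{\eps}.
\]
The last step uses $\rho^2|1-w_j|^2\le2(1-\rho\re w_j)$. Hence
$\frac12\|e_k\|_A^2\le E_k\le E_{k-1}/(1+\eps/2)$. The identity
$r^{(k)}-r^*=Be_k-(B-A)e_{k-1}$ bounds the errors of $r^{(k)}$. With
\eqref{mono} it also gives $\|e_1\|=O(\|e_0\|)$, so $E_1=O(\|e_0\|^2)$,
uniformly on $\cA(K)$. Thus \eqref{rate} holds with $\gamma=(1+\eps/2)^{-1/2}$.
\end{proof}

\begin{theorem}\label{sharp}
Let $K_\mu=\{\xi+i\eta:\mu\le\xi\le1/\mu,\ |\eta|\le1\}$, where
$0<\mu<\frac13$. As $\mu\to0$,
\[
\cN_1=\Theta(\mu^{-1}),\qquad \cN_2=\Theta(\mu^{-2/3}),\qquad
\cN_3=\cN=\Theta(\mu^{-1/2}).
\]
Hence the exponents in Theorem \ref{few} cannot be lowered.
\end{theorem}

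\begin{proof}
The disc with $c=1+\mu$ and $R=1$ has the contact points $1$ and $\pm i$. By
Lemma \ref{geom} and Theorem \ref{count}, $\rho_*=1/(1+\mu)$ and
$\gamma_3=\gamma_*$. The upper bounds follow from Theorem \ref{few}.

Let $m\in\{1,2\}$, $\gamma=\gamma_m$ and $\delta=(1-\gamma)/(1+\gamma)$. We
must show that $\delta=O(\mu)$ for $m=1$ and $\delta=O(\mu^{2/3})$ for $m=2$.
Suppose not, and pass to a sequence $\mu\to0$ along which the relevant ratio
tends to infinity. Then $\vartheta:=\mu/\delta\to0$.

Take a $\gamma$-stable $m$-symbol from Lemma \ref{nec}. Substitute
\eqref{cayley}, multiply by $(1+s)^m$ and normalize. The result is a polynomial
\[
a(s)+\xi u(s)+i\eta v(s)
\]
with no zero in $\re s>0$ for $b\in K_\mu$. Here $a,u,v$ are real polynomials
of degree at most $m$, and
\[
a(\delta)=v(\delta)=0,\qquad u(\delta)=1,\qquad u(1)=v(1)=:\Lambda .
\]
The last equality expresses that the implicit part of the method is triangular.

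Denote coefficients by subscripts. The polynomial $d=a+\mu u+iv$ has
$d(\delta)=\mu$, so Lemma \ref{quad} gives
\[
|d_0|\le2\mu,\qquad|d_1|\le2\vartheta,\qquad|d_2|\le2\vartheta/\delta .
\]
The same bounds hold for $v_j=\im d_j$. The real polynomial $a+u/\mu$ has
nonnegative coefficients. Thus $\re d_j+(1/\mu-\mu)u_j\ge0$, which gives
$u_j\ge-4\vartheta^2$. It follows that
\[
\Lambda=1+u_1(1-\delta)+u_2(1-\delta^2)\ge1-8\vartheta^2,\qquad
u_j=O(\Lambda),\qquad v_2=\Lambda+O(\vartheta).
\]
For $m=1$ we have $v_2=0$, a contradiction.

For $m=2$ we obtain $v_2\sim\Lambda$, and so $\Lambda\delta=O(\vartheta)$.
Hence $u_0=1-u_1\delta-u_2\delta^2\to1$ and
$\mu=\vartheta\delta=o(\vartheta/\Lambda)$. Now choose
$b=\mu+\vartheta/\Lambda+i\in K_\mu$. The corresponding polynomial
$f=d+(\vartheta/\Lambda)u$ satisfies
\[
f_0\sim\vartheta/\Lambda,\qquad f_1=O(\vartheta),\qquad f_2=O(\vartheta/\delta),
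\]
\[
\im\bar f_0f_2=v_2\re f_0-v_0\re f_2=\vartheta(1+o(1))+O(\vartheta^2).
\]
Lemma \ref{quad} now gives $\vartheta^2=O(\vartheta^4/\delta)$. This means
$\delta^3=O(\mu^2)$, again a contradiction.
\end{proof}

\begin{col}
On $\cA(K_\mu)$, every AOR-type iteration \eqref{ratmms} with scalar parameters
has convergence factor at least $1-C\mu^{2/3}$, where $C$ is an absolute
constant. Method \ref{opt} with $w_j=1,\pm i$ has the factor
$1-\sqrt{2\mu}+O(\mu)$.
\end{col}

\section{Examples}

The following examples are worked out analytically.

\begin{exam}[One sweep]
The symmetric test matrix of \cite{Bai,LWL} is the five-point Laplacian on an
$l\times l$ grid plus $\mu I$. Here $L$ is similar to $e^{it}L$, for every real
$t$, through a diagonal unitary matrix. After scaling, $W(T)$ is therefore a
disc about $\frac12$, with $\rho_*=4\cos(\pi/(l+1))/(4+\mu)$. By Theorem
\ref{count}, one sweep is optimal on $\cA(W(T))$. The spectral radius of
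optimal linear SOR for this matrix is $\gamma_*^2$. This is consistent with
Theorem \ref{lower}, which concerns bounds that are uniform in the order of the
matrix.
\end{exam}

\begin{exam}[Two sweeps]
Let $Z$ be the lower shift of order $n$, let $0<\alpha<1$, and let
$T=\frac12(I-Z)^\alpha$. Then $A=T+T^T$ is a symmetric fractional difference
matrix. It is an $M$-matrix, and its condition number is unbounded as
$n\to\infty$. The integral formula in the proof of Lemma \ref{toep} places
$W(T)$ in the sector $|\arg b|\le\alpha\pi/2$. The two sides of the sector give
a $2$-frame of level $\sin(\alpha\pi/2)$. Method \ref{opt} thus solves
LCP$(q,A)$ with the factor $\tan(\alpha\pi/4)$ for every $n$. If $K$ is this
sector cut off sufficiently near $0$ and $\infty$, then
$\gamma_1>\gamma_2=\gamma_*=\tan(\alpha\pi/4)$.
\end{exam}

\begin{exam}[Three and four sweeps]
The rectangle $K_\mu$ has the contact points $1,\pm i$ and needs exactly three
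sweeps. Now let $K=\{|\xi-\frac12|+|\eta|\le d\}$ with $0<d<\frac12$. Its
incircle has $R/c=\sqrt2\,d$ and the contact points $(\pm1\pm i)/\sqrt2$, so it
is widest by Lemma \ref{geom}. A nonempty symmetric set of at most three
contact points is a single conjugate pair, with real part
$\pm1/\sqrt2\ne\rho_*$. By Theorem \ref{count},
$\gamma_3>\gamma_4=\Gamma(\sqrt2\,d)$.
\end{exam}

\section{Conclusions}

For symmetric positive definite complementarity problems, the widest disc in
$K$ determines the optimal convergence factor of modulus-based splitting
methods. Its contact points determine optimal parameters and the number of
sweeps they require. Two sweeps can be polynomially slower than the optimum,
three are always within a factor two, and four are exactly optimal.

These are worst-case statements over $\cA(K)$, and the matrices in the lower
bounds may have large order. A particular matrix may admit better parameters if
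more than $K$ is known. The corresponding question for nonsymmetric
$H_+$-matrices is not treated here.

\end{document}
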